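# Fault-Tolerant Multi-Agent Optimization: Gradient Rank Replaces Dimension for Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $n$ agents on a synchronous complete network, of which up to $f<n/3$ are Byzantine. Each agent holds a smooth convex cost on $\mathbb R^d$ with a non-empty compact set of optima. The set $\mathcal N$ of non-faulty agents must agree on an optimum of a convex combination of their own costs, with many substantial weights. For $d=1$, Su and Vaidya obtained $|\mathcal N|-f$ weights of size at least $\frac{1}{2(|\mathcal N|-f)}$, and they left vector arguments open. For unrestricted costs the vector problem requires $n>(d+1)f$, which excludes models with many parameters.

We show that the governing parameter is the *gradient rank* $k\le d$: the largest dimension of the affine hull of the non-faulty gradients at a common point. We give a deterministic algorithm that knows a smoothness bound, but knows neither $k$ nor these affine hulls. It achieves consensus and asymptotic optimality whenever
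$$n>\min\{k+2,\,d+1\}\,f .$$
At least $\gamma=|\mathcal N|-kf$ non-faulty agents receive weight at least $1/(\gamma+k)$. For deterministic algorithms, the condition on $n$ and the value of $\gamma$ are optimal, and the weight is optimal when $f\ge k$.

Given a fixed upper bound on $k$, the number of iterations is polynomial in $n$ and the inverse accuracy, and is independent of $d$. The algorithm uses Byzantine broadcast, and its local computation is not efficient. When the non-faulty costs are mixtures of $r+1$ unknown functions and $n>(r+2)f$, a second algorithm attains $|\mathcal N|-rf$ weights using gradient descent with at most $r+f$ restarts.

**Keywords:** Distributed optimization; Byzantine faults; vector arguments; low-rank heterogeneity

## 1. INTRODUCTION

In multi-agent optimization, agent $i$ knows a convex cost $h_i:\mathbb R^d\to\mathbb R$, and the agents jointly seek
$$x_o\in\operatorname*{argmin}_x\ \frac1n\sum_{i=1}^n h_i(x).\tag{1}$$
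If up to $f$ agents are Byzantine, neither (1) nor its restriction to the set $\mathcal N$ of non-faulty agents can be solved. Su and Vaidya [18, 19] therefore asked for
$$x_o\in\operatorname*{argmin}_x\ \sum_{i\in\mathcal N}\alpha_ih_i(x)\quad\text{for some probability vector }\alpha\text{ on }\mathcal N.\tag{2}$$
They measured the quality of $\alpha$ as follows.

**Definition 1** [19]. *For $\beta>0$ and an integer $\gamma\ge1$, a probability vector supported on $\mathcal N$ is $(\beta,\gamma)$-admissible if it has at least $\gamma$ entries of size at least $\beta$.*

The main theorem of [19] treats $d=1$ and $n>3f$. It shows that an iterative algorithm, SBG, reaches consensus and approaches the solutions of (2) that have $\big(\frac1{2(|\mathcal N|-f)},|\mathcal N|-f\big)$-admissible weights. The case $d\ge2$ is posed there as an open problem.

Problem (2) contains Byzantine vector consensus, which needs $n>(d+1)f$ [23]. A worst-case theory in terms of $d$ therefore says nothing once there are more parameters than agents. We measure instead the number of directions in which the non-faulty agents disagree.

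**Definition 2.** *The gradient rank of the non-faulty costs is*
$$k\triangleq\max_{x\in\mathbb R^d}\ \dim\operatorname{aff}\{\nabla h_i(x):i\in\mathcal N\}.$$

Always $k\le d$, so scalar costs have rank at most 1. The rank can also be far below $d$:

- If the agents' expected losses differ only in the proportions of $c$ data classes, then $k\le c-1$.
- If $h_i(x)=h_0(x)+\varphi_i(\psi(x))$ for differentiable functions $h_0,\varphi_i$ and a common differentiable map $\psi:\mathbb R^d\to\mathbb R^c$, then $k\le c$.

Low rank does not confine the problem to a low-dimensional subspace. The affine hull in Definition 2 moves with $x$. Even for two quadratic costs, the solutions of (2) can form a curve that spans $\mathbb R^d$. Moreover, faulty agents can make several different low-rank explanations of the reported gradients look plausible.

We first state the limits. An algorithm *solves (2) for rank $k$* if the following holds whenever the non-faulty costs satisfy the assumptions of Section 2 and have gradient rank at most $k$: the differences between non-faulty estimates tend to 0, and so do their distances to the solution set of (2). It *guarantees $(\beta,\gamma)$ under $\phi$ faults* if, in those executions with exactly $\phi$ faulty agents, this remains true with (2) restricted to $(\beta,\gamma)$-admissible vectors.

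**Theorem 1.** *Let $n>3f$, $1\le k\le d$ and $0\le\phi\le f$. Suppose that a deterministic algorithm solves (2) for rank $k$.*

*(a) Then $n>\min\{k+2,d+1\}f$.*

*(b) If it guarantees $(\beta,\gamma)$ under $\phi$ faults, then $\gamma\le n-\phi-kf$.*

*(c) If in addition $\phi\ge k$, then $\beta\le1/(\gamma+k)$.*

The proof is in Appendix B. Our contributions are two algorithms.

- Algorithm RAS meets all three bounds without knowing $k$ (Theorem 2 and Lemma 1). Its iteration bound does not involve $d$. In particular, for $k=1$ and any dimension, the condition $n>3f$ of [19] suffices for $|\mathcal N|-f$ weights of size at least $\frac1{|\mathcal N|-f+1}$.
- For costs that are mixtures of a few unknown functions, Algorithm RGD keeps a small state, converges to a single point, and runs at the speed of fault-free gradient descent up to a bounded number of restarts (Theorem 3).

Unlike SBG, both algorithms use Byzantine broadcast and a known smoothness bound. RAS also needs much more memory and local computation than SBG.

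**Organization.** Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents RAS and the main theorem, which is proved in Section 5. Section 6 treats mixtures, and Section 7 discusses what remains open.

## 2. SYSTEM MODEL, ASSUMPTIONS AND NOTATIONS

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a synchronous complete network. At most $f\ge1$ of them are Byzantine, and $n>3f$. Faulty agents may collude and may know the whole state of the system. Messages may contain real numbers.

Since $n>3f$, Byzantine broadcast can be implemented in $f+1$ rounds [11]. All non-faulty agents obtain the same value from a sender, and this is the value sent if the sender is non-faulty. In one *iteration*, every agent broadcasts one vector of $\mathbb R^d$. Missing or malformed values are read as 0.

A function $h:\mathbb R^d\to\mathbb R$ is *admissible* if

1. $h$ is convex and differentiable;
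2. $\operatorname{argmin}h$ is non-empty and compact;
3. $\nabla h$ is $L$-Lipschitz and $\|\nabla h(0)\|\le L$.

Non-faulty costs are admissible, and $L$ is known. For $d=1$ this class contains the class used in [19]. We divide all costs by $L$ and **assume $L=1$ from now on**. Norms are Euclidean unless marked otherwise.

For $H\subseteq\mathcal V$, let $\Delta(H)$ be the set of probability vectors in $\mathbb R^n$ supported on $H$. For an integer $j\ge0$, define
$$A_j(H)\triangleq\{\alpha\in\Delta(H):\ \text{at least }|H|-jf\text{ entries of }\alpha\text{ equal }\max_i\alpha_i\}.$$
These sets are compact and increase with $j$. For $\alpha\in\Delta(\mathcal N)$ we write $p_\alpha=\sum_{i\in\mathcal N}\alpha_ih_i$.

Admissible functions have bounded sublevel sets, so every $p_\alpha$ has a minimizer. Any such minimizer $x$ satisfies $h_i(x)\le h_i(0)$ for some $i\in\mathcal N$. Hence
$$R\triangleq\sup\{\|x\|:\ x\in\operatorname{argmin}p_\alpha,\ \alpha\in\Delta(\mathcal N)\}$$
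is finite. The agents need not know $R$.

## 3. RELATED WORK

The closest work is that of Su and Vaidya on scalar costs [18, 19, 20]. Besides the result quoted above, they proved that $\gamma\le|\mathcal N|-f$ is necessary, and they obtained $\beta=1/n$ using Byzantine broadcast [18]. Sundaram and Gharesifard [21] proved convergence to the interval spanned by the non-faulty optima on suitable incomplete networks.

For vector arguments, Gupta and Vaidya [5] characterized exact solvability by a redundancy condition, under which large subsets of agents have the same optima. Liu, Gupta and Vaidya [12] gave an approximate version. Without redundancy, Kuwaranancharoen, Xin and Sundaram [10] proved convergence to a bounded region containing the desired optimum. Analyses under bounded heterogeneity, including [3, 17], leave an error that depends on how much the gradients differ. We bound the number of directions in which the gradients differ, and we obtain vanishing error for (2) even when the local optima are far apart.

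Bao, Wu and He [1] observed that label skew places non-faulty gradients near a low-dimensional simplex. Their aggregation rule fits a subspace and comes with bounds on the estimation error. The idea of exploiting such structure against Byzantine agents is thus already present in their work. Our results concern problem (2), its weights, and its exact resilience threshold.

Byzantine vector consensus was solved by Mendes and Herlihy [13] and by Vaidya and Garg [23]. Parts (a) and (b) of Theorem 1 adapt their simplex constructions. Dependence on the dimension can also be avoided by weakening validity, as in [14]. We keep requirement (2) unchanged.

Our proofs draw on several known ideas.

- Karasev [7] proved a central point theorem for maps from a simplex to any finite-dimensional metric space. He also combined central points with Brouwer's theorem [8, Lemma 13]. Lemma 3 below is in this spirit. It controls the weights, and it applies to a union of simplices, each with its own dimension bound.
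- The principle that a metrically small set has covers of low multiplicity is classical [22]. We make it quantitative using the exponential shifts of Miller, Peng and Xu [16], in the form given in [15].
- Lemma 1 uses the vertex argument familiar from the proof of the Steinitz lemma in [4].

## 4. RANK-ADAPTIVE SEARCH

Algorithm RAS (*rank-adaptive search*) has one parameter, an integer $K$ such that
$$0\le K\le d\qquad\text{and}\qquad n>\min\{K+2,d+1\}f.\tag{3}$$
Without prior knowledge, the agents take the largest such $K$. Then $k\le K$ holds exactly when $n>\min\{k+2,d+1\}f$. A smaller $K$ makes the algorithm faster.

The algorithm runs in phases with accuracies $\epsilon=\frac12,\frac14,\frac18,\dots$. A phase uses the constants
$$m=4\left(\frac{192n^3}{\epsilon^4}\right)^{K+1},\qquad J=\left\lceil\frac{\ln m}{\epsilon}\right\rceil,\qquad\delta=\frac{4n}{m\epsilon^2}.\tag{4}$$
Note that $m$ is an integer and $2\delta\le\epsilon/2$.

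Let $\mathcal G_j$ be the set of vectors in $\Delta(\mathcal V)$ that have at most $j+1$ non-zero entries, all multiples of $1/m$. There are at most $n^{j+1}$ possible supports, and at most $m^j$ such vectors have a given support. Thus
$$|\mathcal G_j|\le n^{j+1}m^j.\tag{5}$$

To *query* a point $z$, every agent $i$ broadcasts $\nabla h_i(z)$. This takes one iteration. We denote the received report by $g_i(z)$, and for a probability vector $\alpha$ we put
$$u_\alpha(z)\triangleq\epsilon z+(1-\epsilon)\sum_i\alpha_ig_i(z).$$
This is the reported gradient of a regularized weighted cost.

---

**Algorithm RAS: the phase with accuracy $\epsilon$**

**Step 1 (explore).** For each $a\in\mathcal G_K$, in a fixed order, query the points $z_0,\dots,z_J$ given by
$$z_0=0,\qquad z_{l+1}=z_l-u_a(z_l).$$
Set $q_a=z_J$.

**Step 2 (check consistency).** Call an agent *consistent* if its reports at the origin have norm at most 1, and any two of its reports in this phase, $g$ at $z$ and $g'$ at $z'$, satisfy
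$$\|(z-g)-(z'-g')\|\le\|z-z'\|.\tag{6}$$
Let $\mathcal V'$ be the set of consistent agents.

**Step 3 (assign levels).** For each $H\subseteq\mathcal V'$ with $|H|\ge n-f$, let $k_H$ be the least $j\in\{0,\dots,K\}$ such that
$$\text{for every }\alpha\in\Delta(H)\text{ there is }a\in\mathcal G_j\text{ with }\|u_\alpha(q_a)\|\le\delta.\tag{7}$$
If such a $j$ exists, call $H$ a *candidate* of *level* $k_H$. Let $\mathcal H$ be the family of candidates.

**Step 4 (select).** For $H\in\mathcal H$ and $a\in\mathcal G_K$, define
$$\operatorname{err}_H(a)\triangleq\min_{\alpha\in A_{k_H}(H)}\|u_\alpha(q_a)\|.$$
Take the first $a$ with $\operatorname{err}_H(a)\le\epsilon$ for all $H\in\mathcal H$, and set the estimate to $q_a$.

---

Steps 2–4 need no communication. They involve finitely many semialgebraic conditions on the reports. Lemma 4 shows that Step 4 always finds a point. We write $x_i[t]$ for the estimate of agent $i$ after $t$ iterations. It starts at 0 and changes only at the end of a phase.

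The target set is
$$Y\triangleq\bigcup_{\alpha\in A_k(\mathcal N)}\operatorname{argmin}p_\alpha,\tag{8}$$
where $k$ is the actual gradient rank. Thus each point of $Y$ minimizes a combination in which all but at most $kf$ non-faulty agents have the same weight and no agent has more. The following lemma, proved in Appendix A, relates this to Definition 1.

**Lemma 1.** *Suppose that the largest entry of $\alpha\in\Delta(\mathcal N)$ occurs at least $\gamma\ge1$ times. For every $x$ there is a $\big(\frac1{\gamma+k},\gamma\big)$-admissible $\alpha'$ with $\nabla p_{\alpha'}(x)=\nabla p_\alpha(x)$. In particular, each point of $Y$ solves (2) with $\big(\frac1{\gamma+k},\gamma\big)$-admissible weights, for every $1\le\gamma\le|\mathcal N|-kf$.*

Let $Dist(x,Y)=\inf_{y\in Y}\|x-y\|$. Our main result is the following.

**Theorem 2.** *In the model of Section 2, let $K$ satisfy (3), and let the non-faulty costs have gradient rank $k\le K$. Then Algorithm RAS has the following properties for all $i,j\in\mathcal N$.*

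*(i) Consensus: $x_i[t]=x_j[t]$ for every $t$.*

*(ii) Optimality: $\lim_{t\to\infty}Dist(x_i[t],Y)=0$.*

*(iii) Rate: if $0<\epsilon\le\frac12$ and $t\ge2(2n/\epsilon)^{8(K+1)^2}$, then some $\alpha\in A_k(\mathcal N)$ satisfies*
$$\|\nabla p_\alpha(x_i[t])\|\le2(R+2)\epsilon .$$

### Interpretation of Theorem 2

*Resilience.* With the largest $K$, the algorithm succeeds for every rank that Theorem 1(a) does not exclude. For example, if the costs differ only in the proportions of ten classes, then $n>11f$ suffices in every dimension.

*Weights.* The set $Y$ depends on $k$ and not on $K$, so overestimating the rank costs time but does not weaken the weights. By Lemma 1 and Theorem 1, the count $|\mathcal N|-kf$ is optimal, and so is the weight $1/(\gamma+k)$ when $f\ge k$. These bounds could not be improved even if $k$ were announced in advance.

*Comparison with [19].* For $d=1$, take $K=1$. Every point of (8) then has $\big(\frac1{|\mathcal N|-f+1},|\mathcal N|-f\big)$-admissible weights, so our target set is contained in the target set of SBG. As with SBG, the estimates approach the target set but need not have a limit.

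## 5. CORRECTNESS OF THEOREM 2

Sections 5.1–5.3 concern a single phase. We show that $\mathcal N$ is a candidate of level at most $k$, and that some explored point satisfies all candidates at once.

### 5.1 Levels and Rank

An admissible function satisfies
$$\langle\nabla h(z)-\nabla h(z'),z-z'\rangle\ge\|\nabla h(z)-\nabla h(z')\|^2$$
by [2, Theorem 5.8]. Expanding the square in (6) now shows that every non-faulty agent is consistent. Hence $\mathcal N\subseteq\mathcal V'$.

By (6), a consistent agent gives only one report at each point. For $i\in\mathcal V'$, put $S_i(z)=(1-\epsilon)(z-g_i(z))$. This map is $(1-\epsilon)$-Lipschitz on the queried points, and $u_\alpha(z)=z-\sum_i\alpha_iS_i(z)$. Therefore, for $\alpha\in\Delta(\mathcal V')$ and queried points $z,z'$,
$$\epsilon\|z-z'\|\le\|u_\alpha(z)-u_\alpha(z')\|\le2\|z-z'\|.\tag{9}$$

**Lemma 2.** *Let $H\subseteq\mathcal V'$, $|H|\ge n-f$ and $j\le K$. Suppose that the reports of the agents $i\in H$ extend to maps $g_i:\mathbb R^d\to\mathbb R^d$ that satisfy (6) everywhere. Suppose also that, for each $x$, the vectors $g_i(x)$, $i\in H$, lie within distance $1/m$ of some affine subspace of dimension at most $j$. Then $H$ is a candidate and $k_H\le j$.*

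*Proof.* For $\alpha\in\Delta(H)$, inequality (9) now holds on all of $\mathbb R^d$. Since $\|S_i(0)\|\le1$, each $S_i$ with $i\in H$ maps the ball $B=\{x:\|x\|\le1/\epsilon\}$ into itself. The contraction $\sum_i\alpha_iS_i$ thus has a unique fixed point $\pi(\alpha)\in B$, which is the zero of $u_\alpha$.

Fix $\alpha\in\Delta(H)$ and let $x=\pi(\alpha)$. Project the vectors $g_i(x)$ onto the given affine subspace, and apply Carathéodory's theorem there. We obtain $b\in\Delta(H)$ with at most $j+1$ non-zero entries such that
$$\Big\|\sum_i(b_i-\alpha_i)g_i(x)\Big\|\le\frac2m .$$
Hence $\|u_b(x)\|\le2/m$.

Round $b$ to a vector $a\in\mathcal G_j$ whose support lies in that of $b$ and which satisfies $\|a-b\|_1\le n/m$. Since $\|S_i(x)\|\le1/\epsilon$,
$$\|u_a(x)\|\le\frac2m+\frac n{m\epsilon}.$$
By (9), $\|x-\pi(a)\|\le\|u_a(x)\|/\epsilon$.

The run for $a$ in Step 1 iterates the contraction $\sum_ia_iS_i$ from 0, so
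$$\|q_a-\pi(a)\|\le\frac{(1-\epsilon)^J}{\epsilon}\le\frac1{m\epsilon}.$$
Combining these estimates gives
$$\|x-q_a\|\le\frac3{m\epsilon}+\frac n{m\epsilon^2}\le\frac{2n}{m\epsilon^2}.$$
Since $u_\alpha(x)=0$, inequality (9) yields $\|u_\alpha(q_a)\|\le\delta$. This is (7). $\square$

**Corollary 1.** *(a) If $k\le K$, then $\mathcal N\in\mathcal H$ and $k_{\mathcal N}\le k$. (b) If $K=d$, then $\mathcal V'\in\mathcal H$.*

*Proof.* For (a), apply Lemma 2 to the true gradients with $j=k$.

For (b), Kirszbraun's theorem [9] states that a 1-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to a 1-Lipschitz map on $\mathbb R^d$. Apply it to $z\mapsto z-g_i(z)$ for each $i\in\mathcal V'$, and use Lemma 2 with $j=d$. $\square$

### 5.2 Two Auxiliary Results

The first result is topological. We think of $\rho(\alpha)$ below as a distribution over candidates that object to the optimum associated with $\alpha$. The lemma says that, if there are few objectors at each $\alpha$, then some candidate objects to weights that it ought to accept.

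**Lemma 3.** *Let $\mathcal H$ be a non-empty family of subsets of $\mathcal V$, each of size at least $n-f$, with associated integers $0\le k_H\le K$. Put $\Sigma=\bigcup_{H\in\mathcal H}\Delta(H)$. Let $\rho$ be a continuous map from $\Sigma$ to the probability vectors on $\mathcal H$ such that*
$$|\operatorname{supp}\rho(\alpha)|\le k_H+1\qquad\text{for all }H\in\mathcal H,\ \alpha\in\Delta(H).\tag{10}$$
*Assume that either (A) $n>(K+2)f$, or (B) $n>(K+1)f$ and $\Sigma$ is a simplex. Then there are $H\in\mathcal H$ and $\alpha\in A_{k_H}(H)$ with $\rho_H(\alpha)>0$.*

*Proof.* For a probability vector $\lambda$ on $\mathcal H$, define
$$w_i(\lambda)=1-\frac{\max\{\lambda_H:\ i\notin H\}}{\max_H\lambda_H},\qquad i\in\mathcal V,$$
where the maximum of the empty set is 0. Each $w_i$ is continuous and takes values in $[0,1]$.

Let $s=|\operatorname{supp}\lambda|$, and let $H$ maximize $\lambda_H$. Then $w_i(\lambda)=0$ for $i\notin H$. Also $w_i(\lambda)=1$ whenever $i$ belongs to every set in $\operatorname{supp}\lambda$, and there are at least $|H|-(s-1)f\ge n-sf$ such indices.

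Consequently, on the set of $\lambda$ with $sf<n$, the normalized vector $\bar w(\lambda)=w(\lambda)/\|w(\lambda)\|_1$ is defined and continuous, and
$$\bar w(\lambda)\in A_{s-1}(H)\subseteq\Sigma.\tag{11}$$

We claim that some $\lambda$ satisfies $\lambda=\rho(\bar w(\lambda))$. By (10), every value of $\rho$ has at most $K+1$ non-zero entries.

*Case (A).* Fix $H_0\in\mathcal H$. Let $C$ be the set of probability vectors $\lambda$ with $|\operatorname{supp}\lambda\setminus\{H_0\}|\le K+1$. Its members have at most $K+2$ non-zero entries, so $\bar w$ is defined on $C$, and $\rho\circ\bar w$ maps $C$ into itself.

The set $C$ is a finite simplicial complex. It is star-shaped about the vertex $H_0$, and hence contractible. By the Lefschetz theorem [6, Theorem 2C.3], every continuous self-map of a contractible finite simplicial complex has a fixed point.

*Case (B).* The map $\bar w\circ\rho$ sends the simplex $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $\alpha$. Take $\lambda=\rho(\alpha)$.

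This proves the claim. Now put $\alpha=\bar w(\lambda)$, and let $H$ maximize $\lambda_H$. By (11), $\alpha\in\Delta(H)$. By (10), the vector $\lambda=\rho(\alpha)$ therefore has at most $k_H+1$ non-zero entries. Applying (11) again gives $\alpha\in A_{k_H}(H)$. Finally, $\rho_H(\alpha)=\lambda_H>0$. $\square$

The second result is known [15, 16]. We include its short proof.

**Proposition 1.** *Let $c_1,\dots,c_M$ be real numbers, and let $\theta_1,\dots,\theta_M$ be independent exponential variables with mean $\sigma$. The probability that at least $j+2$ of the values $c_l+\theta_l$ lie within $\eta$ of their maximum is at most $(\eta/\sigma)^{j+1}$.*

*Proof.* We may assume $M\ge j+2$. Ties have probability zero. Condition on the index set $I$ of the $j+1$ largest values and on all values outside $I$. Let $v$ be the largest of the latter.

The values indexed by $I$ are then independent, each conditioned to exceed $v$. By memorylessness, $c_l+\theta_l-\max\{v,c_l\}$ is exponential with mean $\sigma$ for $l\in I$. The event in question requires all $j+1$ of these values to be at most $v+\eta$. Each does so with probability at most $1-e^{-\eta/\sigma}\le\eta/\sigma$. $\square$

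### 5.3 The Selection Step Succeeds

**Lemma 4.** *If (3) holds, then in every phase there is $a\in\mathcal G_K$ with $\operatorname{err}_H(a)\le\epsilon$ for all $H\in\mathcal H$.*

*Proof.* Suppose not. Then $\mathcal H\ne\emptyset$, and $\max_H\operatorname{err}_H(a)>\epsilon$ for every $a\in\mathcal G_K$. We label each $a$ by a candidate that rejects it, in such a way that few labels occur close together.

*Choosing the labels.* Let
$$\sigma=\frac{\epsilon}{4n},\qquad\eta=\frac{12\delta}{\epsilon}=\frac{48n}{m\epsilon^3}.$$
We claim that there are numbers $\theta_H\in[0,\epsilon/2]$, $H\in\mathcal H$, for which the scores $\operatorname{err}_H(a)+\theta_H$ have the following property:

$(\ast)$ For each $j\le K$ and $a\in\mathcal G_j$, at most $j+1$ candidates have a score at $a$ within $\eta$ of the highest score at $a$.

Draw the $\theta_H$ independently from the exponential distribution with mean $\sigma$. Some $\theta_H$ exceeds $\epsilon/2$ with probability at most $2^ne^{-2n}<\frac12$. By Proposition 1, (5) and (4), property $(\ast)$ fails with probability at most
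$$\sum_{j=0}^Kn^{j+1}m^j\left(\frac{192n^2}{m\epsilon^4}\right)^{j+1}
=\frac1m\sum_{j=0}^K\left(\frac{192n^3}{\epsilon^4}\right)^{j+1}\le\frac12 .$$
Suitable numbers therefore exist, and we fix them. They are used only in this proof.

Let $\ell(a)$ be a candidate with the highest score at $a$. That score exceeds $\epsilon$, so
$$\operatorname{err}_{\ell(a)}(a)>\epsilon/2\qquad\text{for all }a\in\mathcal G_K.\tag{12}$$

*Constructing $\rho$.* For $\alpha\in\Sigma=\bigcup_{H\in\mathcal H}\Delta(H)$ and $b\in\mathcal G_K$, put
$$\tau_b(\alpha)=\max\{0,\ 2\delta-\|u_\alpha(q_b)\|\},\qquad
\rho_H(\alpha)=\frac{\sum_{b:\,\ell(b)=H}\tau_b(\alpha)}{\sum_b\tau_b(\alpha)}.$$
By (7) the denominator is at least $\delta$, so $\rho$ is continuous.

To verify (10), let $H\in\mathcal H$ and $\alpha\in\Delta(H)$. By (7), there is $a\in\mathcal G_{k_H}$ with $\|u_\alpha(q_a)\|\le\delta$. Consider any $b$ with $\tau_b(\alpha)>0$. The first inequality of (9) gives $\|q_a-q_b\|\le3\delta/\epsilon$. The second then gives
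$$|\operatorname{err}_{H'}(a)-\operatorname{err}_{H'}(b)|\le\frac{6\delta}{\epsilon}=\frac\eta2\qquad\text{for every }H'\in\mathcal H.$$
Since $\ell(b)$ has the highest score at $b$, its score at $a$ is within $\eta$ of the highest score at $a$. By $(\ast)$, there are at most $k_H+1$ possibilities for $\ell(b)$. This proves (10).

*Reaching a contradiction.* If $n>(K+2)f$, condition (A) of Lemma 3 holds. Otherwise (3) forces $K=d$ and $n>(K+1)f$. In that case $\Sigma=\Delta(\mathcal V')$ by Corollary 1(b), so condition (B) holds.

Lemma 3 gives $H\in\mathcal H$ and $\alpha\in A_{k_H}(H)$ with $\rho_H(\alpha)>0$. Hence some $b$ has $\ell(b)=H$ and $\|u_\alpha(q_b)\|<2\delta$. Then $\operatorname{err}_{\ell(b)}(b)<2\delta\le\epsilon/2$, which contradicts (12). $\square$

### 5.4 Convergence Analysis

*Proof of Theorem 2.* All non-faulty agents receive the same reports and apply the same deterministic rules. This proves (i).

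Let $q$ be the point selected in the phase with accuracy $\epsilon$; it exists by Lemma 4. By Corollary 1(a), there is $\alpha\in A_{k_{\mathcal N}}(\mathcal N)\subseteq A_k(\mathcal N)$ with
$$\|\epsilon q+(1-\epsilon)\nabla p_\alpha(q)\|\le\epsilon.\tag{13}$$

The vector on the left is the gradient at $q$ of the $\epsilon$-strongly convex function $(1-\epsilon)p_\alpha(x)+\frac\epsilon2\|x\|^2$. Let $\pi$ be the minimizer of this function. Then (13) gives $\|q-\pi\|\le1$. Comparing the value at $\pi$ with the value at a minimizer of $p_\alpha$ gives $\|\pi\|\le R$. Since $\epsilon\le\frac12$, we conclude from (13) that
$$\|q\|\le R+1,\qquad\|\nabla p_\alpha(q)\|\le2(R+2)\epsilon.\tag{14}$$

By (14) the estimates are bounded. Let $x$ be any of their limit points. Since $A_k(\mathcal N)$ is compact, the corresponding weight vectors converge along a subsequence to some $\alpha\in A_k(\mathcal N)$. By (14) and continuity, $\nabla p_\alpha(x)=0$, so $x\in Y$. This proves (ii).

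For (iii), $n\ge4$ and $\epsilon\le\frac12$ imply $m\le(n/\epsilon)^{7(K+1)}$ and $J+1\le m$. By (5), the phase with accuracy $\epsilon$ has at most
$$n^{K+1}m^K(J+1)\le(nm)^{K+1}\le(n/\epsilon)^{8(K+1)^2}$$
iterations. Together with all earlier phases, it takes at most twice this bound.

For an arbitrary $\epsilon\in(0,\frac12]$, some phase has accuracy in $(\epsilon/2,\epsilon]$. That phase ends by iteration $2(2n/\epsilon)^{8(K+1)^2}$. Applying (14) to it and to every later phase proves (iii). $\square$

## 6. MIXTURES OF FEW COST FUNCTIONS

Let the *mixture rank* $r$ be the dimension of the affine hull of the maps $\nabla h_i$, $i\in\mathcal N$, in the vector space of all maps $\mathbb R^d\to\mathbb R^d$. Then $k\le r$. Costs that are mixtures of $c$ common functions have $r\le c-1$.

When $r$ is small, the exploration in RAS can be dropped. In this section $K\ge0$ is any integer with $n>(K+2)f$. We need the following consequence of Section 5.

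**Corollary 2.** *Let $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^n$, and put $r_H=\dim\operatorname{aff}\{v_i:i\in H\}$. There is $\omega\in\mathbb R^n$ with the following property: for every $H$ with $|H|\ge n-f$ and $r_H\le K$, some $\alpha\in A_{r_H}(H)$ satisfies $\omega=\sum_i\alpha_iv_i$.*

*Proof.* We may assume that some such $H$ exists. Consider a fault-free run of RAS in dimension $n$ with costs $\frac12\|x-v_i\|^2$. Here $u_\alpha(q)=q-(1-\epsilon)\sum_i\alpha_iv_i$.

By Lemma 2, every $H$ as in the statement is a candidate of level at most $r_H$. By Lemma 4, each phase yields one point $q$ and vectors $\alpha^H\in A_{r_H}(H)$ such that
$$\Big\|q-(1-\epsilon)\sum_i\alpha^H_iv_i\Big\|\le\epsilon\qquad\text{for all these }H.$$
Let $\epsilon\to0$ along a subsequence on which $q$ and all the $\alpha^H$ converge. $\square$

Algorithm RGD (*restarted gradient descent*) stores the space $D$ of affine dependencies that all reports so far have satisfied. For a subspace $D\subseteq\mathbb R^n$, let $v_i$ be the orthogonal projection of the $i$-th unit vector onto $D^\perp$. Let $\omega(D)$ be a point given by Corollary 2 for these vectors, chosen by a fixed rule.

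---

**Algorithm RGD.** Initially $z=0$ and $D=\{c\in\mathbb R^n:\sum_ic_i=0\}$. Each iteration consists of the following steps.

**Step 1.** Query $z$, and compute $D'=\{c\in D:\sum_ic_ig_i(z)=0\}$.

**Step 2.** If $D'\ne D$, *restart*: set $D\leftarrow D'$ and $z\leftarrow0$. Otherwise *descend*: set $z\leftarrow z-\sum_i\omega_i(D)\,g_i(z)$.

**Step 3.** Let the estimate $x[t]$ be the endpoint of the longest run of consecutive descent steps so far. Break ties in favor of the earliest run, and use 0 if there has been no descent step.

---

Between iterations, an agent stores $O(d+n^2)$ numbers.

**Theorem 3.** *In the model of Section 2, let $n>(K+2)f$, and let the non-faulty costs have mixture rank $r\le K$. Under RGD, all non-faulty agents hold the same estimate, and at most $r+f$ restarts occur. The estimate converges to a minimizer of $p_\alpha$ for some $\alpha\in A_r(\mathcal N)$.*

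*Moreover, let $t>r+f$ and $s=\frac{t-r-f}{r+f+1}$. Then some $\alpha\in A_r(\mathcal N)$ satisfies*
$$p_\alpha(x[t])-\min p_\alpha\le\frac{R^2}{2s}.$$
*If the non-faulty costs are $\mu$-strongly convex, the squared distance from $x[t]$ to the minimizer of this $p_\alpha$ is at most $(1-\mu)^sR^2$.*

*Proof.* Consensus follows from the use of broadcast. Let $D^*$ be the space of vectors $c$ supported on $\mathcal N$ with $\sum_ic_i=0$ and $\sum_ic_i\nabla h_i\equiv0$. It has dimension $|\mathcal N|-1-r$, and $D^*\subseteq D$ at all times. Each restart lowers $\dim D$, which starts at $n-1$. Hence there are at most $n-|\mathcal N|+r\le r+f$ restarts.

Fix a run of descent steps; $D$ is constant during it. The projection onto $D^\perp$ vanishes on $D^*$, so $r_{\mathcal N}\le r\le K$. By Corollary 2, $\omega(D)$ is the projection of some $\alpha\in A_r(\mathcal N)$. Thus $\omega(D)-\alpha\in D$. In each descent step $D'=D$, and so
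$$\sum_i\omega_i(D)\,g_i(z)=\sum_i\alpha_ig_i(z)=\nabla p_\alpha(z).$$
The run is therefore gradient descent on one fixed function $p_\alpha$, started at 0 with step size 1.

We use three standard facts about this method for a convex function with 1-Lipschitz gradient and a minimizer of norm at most $R$ [2, Theorems 10.21, 10.24 and 10.29]:

- The iterates converge to a minimizer.
- After $l$ steps, the objective error is at most $R^2/(2l)$.
- Under $\mu$-strong convexity, the squared distance to the minimizer after $l$ steps is at most $(1-\mu)^lR^2$.

The first $t$ iterations contain at least $t-r-f$ descent steps, divided into at most $r+f+1$ runs. The longest run has at least $s$ steps, which gives both bounds. The final run is infinite and eventually becomes the longest, which gives convergence. $\square$

By Lemma 1, the limit solves (2) with $\big(\frac1{\gamma+k},\gamma\big)$-admissible weights for $\gamma=|\mathcal N|-rf$. The constructions for Theorem 1(a) and (b) use at most $k+1$ distinct non-faulty costs, so they apply to mixture rank as well. Hence, for $1\le r<d$, both the condition $n>(r+2)f$ and the count $|\mathcal N|-rf$ are optimal.

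## 7. DISCUSSION AND FUTURE WORK

RAS never tests the exact rank of a matrix, and Lemma 2 tolerates a small error. Suppose that the non-faulty gradients lie, at every point, within $1/m$ of an affine subspace of dimension $j\le K$. Then the proof of (14) applies to the corresponding phase, with $\alpha\in A_j(\mathcal N)$. For fixed $K$, this tolerance is polynomial in $\epsilon/n$. In contrast, RGD relies on exact linear dependencies.

### Open Problems

**Complexity.** The exponent in Theorem 2(iii) is quadratic in $K$, and Steps 3 and 4 of RAS examine all large subsets of agents. We do not know whether the same guarantee is possible with an exponent linear in the actual rank, or with local computation polynomial in $n$ for fixed rank.

**State and broadcast.** SBG stores one number and needs no broadcast. Our results do not settle whether an algorithm of comparable simplicity can achieve the guarantee of Theorem 2 for general gradient rank.

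**Few faults.** Theorem 1(c) needs at least $k$ faulty agents. For $f<k$, we have not determined whether the weight $1/(\gamma+k)$ can be increased.

## APPENDIX

## A. PROOF OF LEMMA 1

Let $\beta=1/(\gamma+k)$. If the largest entry of $\alpha$ is at least $\beta$, take $\alpha'=\alpha$. Otherwise $\alpha$ belongs to the polytope
$$\Big\{a\in[0,\beta]^{\mathcal N}:\ \sum_ia_i=1,\ \ \sum_ia_i\nabla h_i(x)=\nabla p_\alpha(x)\Big\}.$$
Let $\alpha'$ be a vertex of this polytope.

The vectors $(1,\nabla h_i(x))$, $i\in\mathcal N$, span a space of dimension at most $k+1$. Hence at most $k+1$ entries of $\alpha'$ lie strictly between 0 and $\beta$, and their sum is less than $(k+1)\beta$. All entries together sum to $1=(\gamma+k)\beta$. So more than $\gamma-1$ entries equal $\beta$, and $\alpha'$ is $(\beta,\gamma)$-admissible.

The last assertion follows because a differentiable convex function is minimized exactly where its gradient vanishes. $\square$

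## B. PROOF OF THEOREM 1

In each construction, we give admissible costs to all $n$ agents and let all of them follow the algorithm. Call $F\subseteq\mathcal V$ *plausible* if $|F|\le f$ and the costs outside $F$ have gradient rank at most $k$. For each plausible $F$, this same run is an execution with faulty set $F$.

The estimates outside a plausible set are bounded and agree asymptotically. Any two plausible sets miss a common agent, since $n>2f$. Along a suitable subsequence of times, all these estimates therefore converge to one point $y$.

The relevant sets of weight vectors are compact, so the corresponding sets of minimizers are closed. We obtain the following property.

$(\dagger)$ For every plausible $F$, the point $y$ minimizes a convex combination of the costs outside $F$. In parts (b) and (c), this combination can be taken $(\beta,\gamma)$-admissible whenever $|F|=\phi$.

In parts (a) and (b), an agent with *center* $c$ has the admissible cost $\sqrt{1+\|x-c\|^2}$. Its gradient is a positive multiple of $x-c$. A minimizer of a weighted sum of such costs is thus a convex combination of the centers, with positive coefficients exactly at the agents of positive weight.

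### Proof of (a)

Let $s=\min\{k+2,d+1\}$, and suppose that $n\le sf$. Divide the agents into $s$ groups of size at most $f$, allowing empty groups. Give the groups $s$ affinely independent centers.

Each group is plausible, because the other agents hold at most $s-1\le k+1$ distinct costs. By $(\dagger)$, the point $y$ lies in every facet of the simplex spanned by the centers. No such point exists. $\square$

### Proof of (b)

By (a), $n>(k+1)f$. For each $j=1,\dots,k$, give $f$ agents the unit vector $e_j$ as center. Give the other $n-kf$ agents center 0. There are $k+1$ distinct costs, so every set of at most $f$ agents is plausible.

The point $y$ lies in the span of $e_1,\dots,e_k$. Taking $F$ to be the group at $e_j$ shows that $y_j=0$. Hence $y=0$.

Now let $F$ consist of $\phi$ agents with center 0. A combination minimized at 0 gives weight zero to every agent with center $e_j$. At most $n-kf-\phi$ of its weights are therefore positive. $\square$

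### Proof of (c)

In $\mathbb R^k$, let $s_j=e_j$ for $1\le j\le k$, and let $s_0=-\frac1\gamma(e_1+\dots+e_k)$. For $i\in\mathcal V$, define
$$\ell_{ij}(u)=\langle s_j,u\rangle+5ij,\qquad\chi_i(u)=\max_{0\le j\le k}\ell_{ij}(u).$$
Let $\tilde\chi_i$ be the convolution of $\chi_i$ with a fixed smooth probability density supported in the unit $\ell_1$-ball. For $x=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$, set
$$h_i(u,v)=c\Big(\tilde\chi_i(u)+\sqrt{1+\|v\|^2}\Big).$$

These functions are smooth and convex, with bounded gradients and Hessians. They are coercive, because 0 is interior to the simplex with vertices $s_0,\dots,s_k$. So they are admissible for small $c>0$. Their gradients differ only in the first $k$ coordinates, so every set of at most $f$ agents is plausible.

Write $y=(u,v)$, and let $I_i=\{j:\ell_{ij}(u)\ge\chi_i(u)-2\}$. Suppose that $i<i'$, $j\in I_i$ and $j'\in I_{i'}$. Adding the inequalities
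$$\ell_{ij}(u)\ge\ell_{ij'}(u)-2,\qquad\ell_{i'j'}(u)\ge\ell_{i'j}(u)-2$$
gives $5(i'-i)(j'-j)\ge-4$. Hence $j'\ge j$.

It follows that $\sum_i(\max I_i-\min I_i)\le k$, so at most $k$ agents have $|I_i|\ge2$. Since $\phi\ge k$, we can choose a set $F$ of size $\phi$ that contains all of them.

Each $i\notin F$ has $I_i=\{j\}$ for some $j$, which we call its *type*. Every $s_l$ has $\|s_l\|_\infty\le1$. Therefore $\chi_i=\ell_{ij}$ on a neighborhood of the unit $\ell_1$-ball around $u$, and $\nabla\tilde\chi_i(u)=s_j$.

Take the $(\beta,\gamma)$-admissible combination given by $(\dagger)$, and let $M_j$ be the total weight of the agents of type $j$. Optimality of $y$ gives $\sum_jM_js_j=0$, which forces
$$M_0=\frac{\gamma}{\gamma+k},\qquad M_1=\dots=M_k=\frac1{\gamma+k}.$$
If $\beta>1/(\gamma+k)$, then no agent of type $j\ge1$ has weight at least $\beta$, and fewer than $\gamma$ agents of type 0 do. This contradicts admissibility. $\square$
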